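# Four-Terminal Joins in Conservative Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a linear program with fixed constraints which computes the minimum weight of a $T$-join of $K_n$, for four terminals and every weight function without negative cycles, has $n^{\Omega(\log n)}$ inequalities. Polynomial size is known to suffice for two terminals, and for any fixed number of terminals when the weights are nonnegative. We deduce bounds of the same form for relaxations that are exact on conservative $\pm1$ weights in certain bipartite graphs, and for relaxations that reoptimize a perfect matching after two of its edges change weight.

## 1 Conservative Pairs and Linear Systems

In this paper we show that, when negative edges are allowed but negative cycles are not, the minimum $T$-join problem has no linear program of polynomial size even for $|T|=4$. The case $|T|=2$ is the shortest path problem, which has one.

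A *pair* $(G,w)$ consists of an undirected graph $G=(V,E)$ and weights $w\in\mathbb R^E$. It is *conservative* if every cycle has nonnegative weight, and it is a *unit pair* if all weights are $\pm1$. For an even set $T\subseteq V$ of *terminals*, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. We write $\tau_T(w)$ for the least weight of a $T$-join and $\chi^J$ for the incidence vector of $J$. *Switching* on $A\subseteq E$ negates the weights on $A$, and the resulting function satisfies $w_A(J)=w(J\Delta A)-w(A)$. Logarithms are binary.

A *linear system* is a finite set of linear equations and inequalities in $x\in\mathbb R^E$ and any number of auxiliary variables. Its *size* is the number of inequalities. Let $P$ be the projection of its solution set on $\mathbb R^E$. The system *solves $(G,T)$ for $w$* if
$$\min\{wx:x\in P\}=\tau_T(w).$$

Conforti and Rizzi [2] give an algorithm for shortest paths in conservative pairs. From it they derive Sebő's theorem [9], which certifies optimality by cuts with at most one negative edge each. They also obtain an optimal $T$-join from $|T|/2$ shortest path computations, switching on each path found [2, Remark 3.3]. Each of these computations can be done with a linear system of size $O(|E|^2)$, by results of Seymour [10] and Barahona [1] recalled in Section 4.

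Four terminals therefore require just two small linear programs, the objective of the second depending on the solution of the first. Our main result is that no single small program can replace them.

**Theorem 1.1** *Let $n$ be sufficiently large and let $T$ consist of four nodes of $K_n$. A linear system that solves $(K_n,T)$ for every conservative $w$ has size at least $n^{(\log n)/500}$.*

The closest earlier bounds concern nonnegative weights. For these, Rothvoss's theorem on the matching polytope [8] gives a lower bound $2^{\Omega(|T|)}$, and Walter and Weltge [12] give an upper bound $O(n^22^{|T|})$. For unrestricted weights, switching extends Rothvoss's exponential bound to every $T$, but it introduces negative cycles. We know of no earlier superpolynomial bound for conservative weights and a fixed number of terminals.

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that sum to it. We use the easy direction of a theorem of Yannakakis [13].

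**Lemma 1.2** *Let $P$ be the projection of a system of size $r$. Consider a matrix whose rows are indexed by inequalities $wx\ge\beta$ valid for $P$, whose columns are indexed by points $x\in P$, and whose entries are $wx-\beta$. Its nonnegative rank is at most $r+1$.*

Indeed, by Farkas' lemma, on the solution set $wx-\beta$ is a nonnegative combination of the $r$ slacks and the constant $1$.

**Remark 1.3** *If a system solves $(G,T)$ for every conservative $w$, then $\chi^J\in P$ for every acyclic $T$-join $J$.*

*Proof:* Let $w^0$ be $-1$ on $J$ and $|V|$ elsewhere. Every $w$ close to $w^0$ is conservative and has $J$ as an optimal $T$-join. If $x^0$ minimizes $w^0$ over $P$, then $(w-w^0)(x^0-\chi^J)\ge0$ for all such $w$. Hence $x^0=\chi^J$. □

In Section 2 we construct conservative weights and pairs of paths, which index a matrix $S$. In Section 3 we bound the nonnegative rank of $S$ and prove Theorem 1.1. Section 4 treats two terminals, bipartite unit pairs and perfect matchings.

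We take from Rothvoss [8] the idea of comparing matchings that cross an odd cut once, three times and many times. The difficulty here is to make this comparison with only two paths and without negative cycles. Our tools come from communication complexity, and their sources are named where they are used.

## 2 Labels, Zones and Blocks

Throughout, $q$ is a sufficiently large integer and
$$L=q^5,\qquad m=q^7,\qquad N=q^{20},\qquad B=13L,\qquad n=6N+10.$$
Let $T=\{s_1,t_1,s_2,t_2\}$ and fix a perfect matching $M_0$ of $K_n-T$. Its edges are called *items*, and each has a designated tail and head. We partition the items into three sets $X_1,X_2,X_3$ of size $N$ and three *resets* $e_1,e_2,e_3$. Put $X=X_1\cup X_2\cup X_3$.

### 2.1 Labels

A *labelling* gives each node $v$ a *side* $\sigma(v)\in\{0,1\}$ and an integer $p(v)\in[-B,B]$, so that:

- the number of nodes on side 1 is odd;
- $p(u)+p(v)=|\sigma(u)-\sigma(v)|$ for every item $uv$.

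For every edge $uv$ of $K_n$ define the *cost*
$$c(uv)=\max\{|\sigma(u)-\sigma(v)|,\ p(u)+p(v)\}.$$
Let $\bar c(e)=c(e)+2B$ for every edge $e$, and put
$$w=\bar c_{M_0},\qquad \beta=Bn+1-\bar c(M_0).$$

**Lemma 2.1** *The pair $(K_n,w)$ is conservative and $\tau_T(w)\ge\beta$. If $M=J\Delta M_0$ is a perfect matching of $K_n$, then $w(J)-\beta=c(M)-1$.*

*Proof:* Put $\pi(v)=p(v)+B\ge0$. Then $w(uv)=-\pi(u)-\pi(v)$ on items, and $w(uv)\ge\pi(u)+\pi(v)$ on all other edges. At most one of the two edges of a cycle at $v$ is an item. Summing these bounds along a cycle, each of its nodes contributes $0$ or $2\pi(v)$. So $w$ is conservative.

If $J$ is a $T$-join, then $J\Delta M_0$ has odd degree at every node. It therefore has at least $n/2$ edges, and one of them leaves the odd set $\sigma^{-1}(1)$. Both remaining claims follow from $w(J)=\bar c(J\Delta M_0)-\bar c(M_0)$. □

Our joins consist of an $s_1t_1$-path and an $s_2t_2$-path, node-disjoint, each alternating between items and other edges. These other edges are called *links*. The matching $J\Delta M_0$ consists of the links and the unused items.

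It is convenient to read $p$ as time. A path passing an item from $u$ to $v$ *enters* it in state $(\sigma(u),-p(u))$ and *leaves* it in state $(\sigma(v),p(v))$. The second coordinate of a state is its *time*. We use the following two kinds of item. In each case the second column determines the labels of both ends.

| Item | Passed forwards (tail to head) | Passed backwards | Cost |
|---|---|---|---|
| plain $(\sigma,\theta)$ | $(\sigma,\theta)\to(\sigma,\theta)$ | $(\sigma,-\theta)\to(\sigma,-\theta)$ | 0 |
| crossing $(\theta)$ | $(0,\theta)\to(1,\theta+1)$ | $(1,-\theta-1)\to(0,-\theta)$ | 1 |

Terminals have $\sigma=0$ and $p=-B$. Thus each path starts in state $(0,-B)$ and ends in state $(0,B)$. A link from state $(\sigma,\theta)$ to state $(\sigma',\theta')$ costs
$$\max\{|\sigma-\sigma'|,\ \theta-\theta'\}.\tag{1}$$
In particular, a link costs nothing if it keeps the side and does not go back in time.

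### 2.2 Zones and Blocks

A *list* is an element $y$ of $Y=X_1^m\times X_2^m\times X_3^m$. Its $3m$ positions form three *zones* of $m$ consecutive positions. Zone $k$ is assigned a time interval $[\theta_k^0,\theta_k^1]$:
$$[\theta_1^0,\theta_1^1]=[-12L,4L],\qquad[\theta_2^0,\theta_2^1]=[-8L,0],\qquad[\theta_3^0,\theta_3^1]=[4L,12L].$$

Let $\Lambda$ be a set of $3L$ indices, divided into three ordered *pools* of size $L$. If $j$ is the $i$-th index of pool $\ell$, put
$$\eta_j=(4\ell-3)L+2(i-1).$$
A *block* with index $j$ is a pair of items $\omega_j=(g_j,g'_j)$, taken from the following sets.

| Pool of $j$ | $g_j$ in | $g'_j$ in | $[\eta_j,\eta_j+2]$ lies in |
|---|---|---|---|
| 1 | $X_1$ | $X_2$ | $[L,3L]$ |
| 2 | $X_3$ | $X_2$ | $[5L,7L]$ |
| 3 | $X_3$ | $X_1$ | $[9L,11L]$ |

If $g_j\in X_k$ and $g'_j\in X_{k'}$, we say that the pool of $j$ *joins* zones $k$ and $k'$. Inspection of the table gives:

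**Remark 2.2** *Any two zones are joined by a pool. If $g_j\in X_k$ and $g'_j\in X_{k'}$, then*
$$[\eta_j,\eta_j+1]\subseteq[\theta_k^0,\theta_k^1],\qquad[-\eta_j-2,-\eta_j-1]\subseteq[\theta_{k'}^0,\theta_{k'}^1].$$

### 2.3 The Matrix

A *row* is a triple $(f,\Omega,F)$. Here $f:X\to\{0,1\}$ is a function, $\Omega=(\omega_j:j\in\Lambda)$ is a family of blocks with $6L$ distinct items, and $F\subseteq\Lambda$ is the set of *active* indices. The row determines a labelling:

- An item $g\in X_k$ in no block is plain $(f(g),\theta_k^{f(g)})$.
- If $j\in F$, then $g_j$ is crossing $(\eta_j)$ and $g'_j$ is crossing $(-\eta_j-2)$.
- If $j\notin F$, then $g_j$ is plain $(0,\eta_j)$ and $g'_j$ is plain $(0,-\eta_j-1)$.
- The reset $e_k$ is crossing $(-\theta_k^1-1)$.

There are $2|F|+3$ crossing items, so side 1 has odd size.

A *column* is a triple $(y,K,\Omega_K)$. Here $y$ is a list, $K\subseteq\Lambda$, and $\Omega_K=(\omega_j:j\in K)$ is a family of blocks. All items occurring in $y$ and $\Omega_K$ must be distinct. The column determines the $T$-join $J$ formed by the paths
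$$\begin{aligned}
&s_1,\ \text{zone }1,\ e_1,\ \text{pool }2,\ \text{pool }3,\ t_1,\\
&s_2,\ \text{zone }2,\ e_2,\ \text{pool }1,\ \text{zone }3,\ e_3,\ t_2.
\end{aligned}$$
In a zone, the path passes the corresponding entries of $y$ forwards and in order. It passes resets backwards. In a pool, it takes the indices $j\in K$ of that pool in order, passing $g_j$ forwards and then $g'_j$ backwards.

The entry of $S$ in this row and column is
$$w(J)-\beta=c(J\Delta M_0)-1.$$
By Lemma 2.1 and $c\le2B$, all entries lie between $0$ and $Bn\le q^{26}$.

Write $f(y)\in\{0,1\}^{3m}$ for the word obtained by applying $f$ to each entry of $y$. A word is *sorted* if in each zone all zeros precede all ones. There are $(m+1)^3$ sorted words. An item *avoids* $\Omega$ if it lies in no block of $\Omega$.

**Lemma 2.3** *Consider a row $(f,\Omega,F)$ and a column $(y,K,\Omega_K)$, where $\Omega_K$ is the restriction of $\Omega$ to $K$.*

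*(i) Suppose $F\subseteq K$ and all entries of $y$ avoid $\Omega$. Then the entry of $S$ is at most $96mL$. It equals $2$ if $f(y)$ is sorted.*

*(ii) Suppose $F\setminus K=\{j\}$, that $(y_i,y_{i'})=\omega_j$, and that the other entries of $y$ avoid $\Omega$. Suppose that in the zone of $i$ the word $f(y)$ is $0$ before $i$ and $1$ after $i$, that the same holds for $i'$, and that the third zone is sorted. Then the entry of $S$ is $0$.*

*Proof:* In both cases every crossing item is used, so only the links contribute to $c(J\Delta M_0)$.

The reset $e_k$ leads from $(1,\theta_k^1)$ to $(0,\theta_k^1+1)$. A block with index $j'\in K$, active or not, is entered in state $(0,\eta_{j'})$ and left on side 0 at time at most $\eta_{j'}+2$. Its inner link costs nothing. By (1) and the order of the paths, every link not incident with an entry of $y$ costs nothing. Moreover, zone $k$ is approached from side 0 at a time at most $\theta_k^0$, and is followed by the state $(1,\theta_k^1)$.

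In case (i), each of the remaining $3(m+1)$ links costs at most $16L$. In a sorted zone time never decreases and exactly one link changes side. So a sorted word has total cost 3.

In case (ii), time never decreases in any zone, by Remark 2.2. In the zones of $i$ and $i'$ the side changes inside a crossing item, so their links cost nothing. The third zone costs 1. □

Thus a sorted word pays for three changes of side, and one more active block can absorb any two of them. We shall see that, apart from a small error, the parts of a short factorization must therefore locate at least two of the three changes exactly. Such parts give too much weight to unsorted words.

## 3 Split, Sample and Activate

This section proves three lemmas and then combines them. The symbol $\mathbb E_y$ denotes the average over all $y\in Y$.

Consider a distribution $\mu$ on lists, possibly restricted to some of the positions. It is *$\kappa$-spread* if
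$$\mu(y_I=\alpha)\le(\kappa/N)^{|I|}$$
for every set $I$ of these positions and every $\alpha$. Conditioning a $\kappa$-spread distribution on an event of probability at least $1/2$ gives a $2\kappa$-spread distribution. Put $d=\lfloor\log q\rfloor$.

### 3.1 Split

The following decomposition is the standard one of [3, 4]. See [5] for its use in bounding nonnegative rank.

**Lemma 3.1** *Every function $b:Y\to[0,1]$ is the sum of a nonnegative remainder $b^0$ with $\mathbb E_yb^0\le q^{-d}$ and at most $(3mN+1)^d$ nonnegative functions, called pieces. The distribution proportional to a piece is constant on a set of fewer than $d$ positions, and is $q$-spread on the other positions.*

*Proof:* Start with remainder $b$. While its mean exceeds $q^{-d}$, let $\mu$ be the distribution proportional to it. Choose a maximal set $I$, possibly empty, such that $\mu(y_I=\alpha)\ge(q/N)^{|I|}$ for some $\alpha$. Since $\mu(y_I=\alpha)<q^dN^{-|I|}$, we have $|I|<d$.

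Remove from the remainder its restriction to $\{y:y_I=\alpha\}$. By maximality, this piece is $q$-spread outside $I$. No pair $(I,\alpha)$ is chosen twice, which bounds the number of pieces. □

We call the positions in $I$ *fixed* and the others *free*.

### 3.2 Sample

The next lemma says that a spread list reads a given word from a random $f$ with about the uniform probability. It plays the role of the full range lemma in [6].

**Lemma 3.2** *Let $\mu$ be a $4q^3$-spread distribution on lists restricted to $m'\le3m$ positions, supported on lists with distinct entries. Let $z\in\{0,1\}^{m'}$ and choose $f:X\to\{0,1\}$ uniformly. With probability at least $1-3\cdot16^{-q}$,*
$$\tfrac12\le2^{m'}\mu(f(y)=z)\le\tfrac32.\tag{2}$$

*Proof:* Let $\varphi(f)$ be the middle term of (2). Take independent samples $y^1,\dots,y^{2q}$ from $\mu$. Let $o_s$ be the number of entries of $y^s$ that occur in earlier samples, and let $o=\sum_so_s$. The earlier samples contain at most $6mq$ items. Expanding $(1+511)^{o_s}$ over sets of positions and using spreadness gives
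$$\mathbb E\,[512^{o_s}\mid y^1,\dots,y^{s-1}]\le\left(1+\frac{511\cdot6mq\cdot4q^3}{N}\right)^{3m}\le\exp\left(\frac1{2q}\right),$$
since $m^2q^4/N=q^{-2}$. Hence $\mathbb E\,512^o\le3$.

Let $\xi_s=2^{m'}$ if $f(y^s)=z$, and $\xi_s=0$ otherwise. Then $\mathbb E_f(\varphi-1)^{2q}$ is the expectation, over the samples, of
$$\mathbb E_f\prod_s(\xi_s-1).$$
If some sample shares no item with the others, this quantity is zero. Otherwise $o\ge q$. The product of any subset of the $\xi_s$ has mean at most $2^o$, so the quantity is then at most $4^q2^o\le4^q\,256^{-q}\,512^o$.

Therefore $\mathbb E_f(\varphi-1)^{2q}\le3\cdot64^{-q}$, and Markov's inequality finishes the proof. □

### 3.3 Activate

Let $A,A'$ be independent uniform subsets of $\Lambda$, and put
$$F=A\cap A',\qquad K=A\cup A'.\tag{3}$$
Fix a family $\mathcal F$ of subsets of $\Lambda$. An index $j\notin K$ is *stuck* for $\mathcal F$ if no $F'\in\mathcal F$ satisfies $F'\setminus K=\{j\}$. Put $\gamma=q^3/20$. The following is a variant of Razborov's lemma on disjointness [7].

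**Lemma 3.3** *The probability that $F\in\mathcal F$ and at least $\gamma$ indices are stuck is at most $120q^2\exp(-q/9600)$.*

*Proof:* Let $Z$ be the indicator of this event and $\rho$ its probability. Put $\varepsilon_j=-1$ if $j\in A'$ and $\varepsilon_j=1$ otherwise. Let $D_j(A)=\mathbb E_{A'}[Z\varepsilon_j]$.

Fix $j$ and $C\subseteq\Lambda\setminus\{j\}$. For $s=0,1,2$, let $u_s$ be the mean of $Z$ given that $A\setminus\{j\}=C$ and that $j$ belongs to exactly $s$ of the sets $A,A'$. Since $Z$ depends only on $(F,K)$, both ways of having $s=1$ give the same mean. Thus
$$D_j(C)=\frac{u_0-u_1}2,\qquad D_j(C\cup\{j\})=\frac{u_1-u_2}2.$$
Suppose $j$ is stuck in some outcome with $A\setminus\{j\}=C$. In that outcome $C\subseteq K$. So no member of $\mathcal F$ contains $j$ and lies in $C\cup\{j\}$, and hence $u_2=0$. Whether or not such an outcome exists, we get
$$\Pr[Z=1,\ j\text{ stuck}\mid A\setminus\{j\}=C]\le\frac{|u_0-u_2|}4\le\frac{|D_j(C)|+|D_j(C\cup\{j\})|}2.$$
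Averaging over $C$ and summing over $j$ gives
$$\gamma\rho\le\mathbb E\sum_j|D_j(A)|=\mathbb E[ZW],\qquad\text{where }W=\sum_j\operatorname{sign}(D_j(A))\,\varepsilon_j.$$
Given $A$, the variable $W$ is a sum of at most $3L$ independent uniform signs. By Hoeffding's inequality, $\Pr[W>\gamma/2]\le\exp(-\gamma^2/(24L))=\exp(-q/9600)$. Hence $\gamma\rho\le\gamma\rho/2+3L\exp(-q/9600)$, as required. □

### 3.4 The Lower Bound

**Theorem 3.4** *For sufficiently large $q$, the nonnegative rank of $S$ exceeds $q^{d-27}$.*

*Proof:* Suppose $S=\sum_{h=1}^ra_hb_h$ with $r\le q^{d-27}$, where $a_h\ge0$ is a function of the row and $b_h\ge0$ is a function of the column. Scale so that $\max b_h=1$. Then $a_h\le q^{26}$. Extend both functions by zero to triples that fail to be rows or columns because an item is repeated.

**Random choices.** Choose $(F,K)$ as in (3), choose $f$ uniformly, and choose each block $\omega_j$ uniformly among its $N^2$ possibilities. All these choices are independent. We abbreviate $a_h(f,\Omega,F)$ to $a_h$, and $b_h(y,K,\Omega_K)$ to $b_h(y)$.

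Apply Lemma 3.1 to each function $b_h(y)$, by a fixed rule. The pieces and the remainders $b_h^0$ depend only on $(K,\Omega_K)$, and they are supported on lists with distinct entries. There are $2^{O(\log^2q)}$ pieces in all. We need the following definitions.

- $Y_0$ is the set of lists whose entries are distinct and avoid $\Omega$. Its density in $Y$ is at least $1-(9m^2+18mL)/N\ge1/2$.
- A piece is *live* if its fixed entries avoid $\Omega$. All other pieces vanish on $Y_0$.
- A *trial* consists of a piece, a pool, and free positions $i,i'$ in the two zones joined by the pool, in the order of the table in Section 2.2.
- An index $j\notin K$ of that pool is *heavy* for the trial if the distribution $\mu$ of the piece satisfies $\mu((y_i,y_{i'})=\omega_j)\ge1/(2N^2)$.
- $\psi(y)=2^{3m}/(m+1)^3$ if $f(y)$ is sorted, and $\psi(y)=0$ otherwise.

We show that each of the following five statements holds with probability $1-o(1)$.

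**(A)** *The items of $\Omega$ are distinct, and each pool has at least $L/5$ indices outside $K$.*

Indeed, $L^2/N\to0$, and the indices lie outside $K$ independently with probability $1/4$.

**(B)** *Whenever $a_h>0$, fewer than $\gamma$ indices are stuck for $\mathcal F_h=\{F':a_h(f,\Omega,F')>0\}$.*

Condition on $(f,\Omega)$, apply Lemma 3.3, and sum over $h$.

**(C)** *Every trial has at least $\gamma$ heavy indices.*

Condition on $(K,\Omega_K)$, with $K$ as in (A), and fix a trial. The values of $(y_i,y_{i'})$ having probability at least $1/(2N^2)$ carry at least half of $\mu$. Each has probability at most $q^2/N^2$, so there are at least $N^2/(2q^2)$ of them. The blocks with indices outside $K$ are still independent and uniform. The number of heavy indices is thus binomial, with mean at least $L/(10q^2)=2\gamma$. By Chernoff's bound it is less than $\gamma$ with probability at most $\exp(-\gamma/4)$. There are only $2^{O(\log^2q)}$ trials.

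**(D)** *Inequality (2) holds for each of the following distributions and for the restriction of every sorted word to its positions:*

1. *the uniform distribution on $Y_0$;*
2. *the distribution of a live piece on its free positions, conditioned on $Y_0$;*
3. *for each trial with a live piece and each heavy index $j$, the distribution of the piece on the free positions other than $i,i'$, conditioned on $(y_i,y_{i'})=\omega_j$ and on all other entries avoiding $\Omega$.*

These distributions depend only on $(K,\Omega)$, so they are independent of $f$. We check that they are $4q^3$-spread. The first is $2$-spread. Under any $2q^3$-spread distribution, some entry fails to avoid $\Omega$ with probability at most $3m\cdot6L\cdot2q^3/N\le1/2$. So the second is $2q$-spread.

For the third, first condition on $(y_i,y_{i'})=\omega_j$. An assignment to $s\ge1$ other free positions then has probability at most
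$$2N^2(q/N)^{s+2}\le(2q^3/N)^s.$$
The further conditioning gives a $4q^3$-spread distribution. Statement (D) now follows from Lemma 3.2 and a union bound over $2^{O(\log^2q)}$ cases.

**(E)** $\sum_ha_h\,\mathbb E_y[b_h^0\psi]\le1/4$.

We have $\mathbb E_f\psi(y)=1$ whenever $y$ has distinct entries. So the sum has expectation at most $rq^{26}q^{-d}\le1/q$, and Markov's inequality applies.

Fix an outcome satisfying (A)–(E).

**Claim.** *Suppose $a_h>0$, and consider a live piece of $b_h$ with fixed entries $y_I=\alpha$. At most $m+1$ sorted words agree with $f(\alpha)$ on $I$.*

Describe a sorted word by its number of zeros in each zone. The words agreeing with $f(\alpha)$ then form a product of three intervals of $\{0,\dots,m\}$. If there are more than $m+1$ such words, two of the intervals contain two consecutive values each. In each of these two zones, the two corresponding words differ in a single position, which must be free.

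Call these positions $i,i'$. There is a sorted word $z$ agreeing with $f(\alpha)$ which, within their zones, is $0$ before these positions and $1$ after them. Together with the piece and the pool joining the two zones, the positions form a trial.

By (B) and (C), some index $j$ is heavy for this trial and is not stuck for $\mathcal F_h$. So there is a set $F'$ with
$$F'\setminus K=\{j\},\qquad a_h(f,\Omega,F')>0.$$
By part 3 of (D), the support of the piece contains a list $y$ such that $(y_i,y_{i'})=\omega_j$, all other entries avoid $\Omega$, and $f(y)$ agrees with $z$ outside $\{i,i'\}$.

The $h$-th term of the factorization is then positive in row $(f,\Omega,F')$ and column $(y,K,\Omega_K)$. By Lemma 2.3(ii), this entry of $S$ is zero. This contradiction proves the claim.

**Conclusion.** For $y\in Y_0$, let $S(y)=\sum_ha_hb_h(y)$ be the entry in row $(f,\Omega,F)$ and column $(y,K,\Omega_K)$. Put $S(y)=0$ outside $Y_0$. Lemma 2.3(i), the density of $Y_0$ and part 1 of (D) give
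$$\mathbb E_yS\le96mL,\qquad\mathbb E_y[S\psi]\ge2\cdot\tfrac12\cdot\tfrac12=\tfrac12.\tag{4}$$

Take a live piece of some $b_h$ with $a_h>0$, and condition its distribution on $Y_0$. By the claim and part 2 of (D), the mean of $\psi$ under this distribution is at most
$$\frac{2^{3m}}{(m+1)^3}\cdot(m+1)\cdot\frac32\cdot2^{|I|-3m}\le\frac{3q}{2m^2},$$
because $2^{|I|}\le2^d\le q$. Summing over all pieces, and using (E) for the remainders, we obtain
$$\mathbb E_y[S\psi]\le\frac14+\frac{3q}{2m^2}\,\mathbb E_yS\le\frac14+\frac{144qL}{m}=\frac14+\frac{144}q.$$
For large $q$ this contradicts (4). □

*Proof of Theorem 1.1:* Given $n$, take the largest $q$ with $6q^{20}+10\le n$. Carry out the construction on a complete subgraph with $6q^{20}+10$ nodes containing $T$. Give all other edges a weight so large that each $w$ stays conservative and $\tau_T(w)$ is unchanged.

Consider a system of size $r$ that solves $(K_n,T)$ for every conservative weight function. By Lemma 2.1, the inequalities $wx\ge\beta$ given by the rows are valid for its projection $P$. By Remark 1.3, the joins given by the columns lie in $P$. Lemma 1.2 and Theorem 3.4 give
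$$r+1>q^{d-27}=2^{(1-o(1))(\log n)^2/400},$$
which implies the stated bound. □

## 4 Paths, Unit Pairs and Matchings

We first recall why four terminals cannot be replaced by two. Seymour [10] proved that a vector $x\ge0$ is a nonnegative combination of incidence vectors of cycles if and only if
$$x_e\le x(D\setminus\{e\})\quad\text{for every cut }D\text{ and every }e\in D.\tag{5}$$
The next remark is not new. It is the compact description of this cone used by Barahona [1].

**Remark 4.1** *If $G$ is connected and $|T|=2$, a system of size $O(|E|^2)$ solves $(G,T)$ for every conservative $w$.*

*Proof:* Add an edge $e_0$ between the terminals, and impose $x\ge0$, $x_{e_0}=1$ and (5). For a given edge $e$, condition (5) says that the other edges, with capacities $x$, can carry a flow of value $x_e$ between the ends of $e$. This takes $O(|E|)$ inequalities.

By Seymour's theorem, the feasible vectors restricted to $E$ are exactly the sums of a convex combination of paths between the terminals and a nonnegative combination of cycles. For conservative $w$, their minimum weight is $\tau_T(w)$. □

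Sebő's characterization, as stated in [2], concerns bipartite unit pairs. The lower bound persists in that setting.

**Corollary 4.2** *There are infinitely many bipartite graphs $H$ of maximum degree three, each with a set $T$ of four terminals, with the following property. If a system solves $(H,T)$ for all conservative $\pm1$ weights, and its projection contains all acyclic $T$-joins, then its size is $|V(H)|^{\Omega(\log|V(H)|)}$.*

*Proof:* Start from the graph $K_n$ of Section 2. Replace each node by a path with $n-1$ nodes, attaching one old edge to each of them. For each terminal, choose one node of its path as the new terminal. Extend every row weight $w$ by zero on the new edges.

Now replace every edge $e$ by a path of $8B$ edges, obtaining $H$. Since $w$ is integral and $|w(e)|\le4B$, this path can be given $\pm1$ weights summing to $2w(e)$. The graph $H$ does not depend on the row. It is bipartite, has maximum degree three, and has $O(n^3)$ nodes.

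The $T$-joins of $H$ correspond bijectively to those of $K_n$, and so do the $\emptyset$-joins. In both cases weights are doubled. Hence the new weights are conservative, and acyclic joins lift to acyclic joins. Apply Lemma 1.2 to the matrix $2S$. □

Finally, let $M^*$ be a perfect matching of $K_n$. Ventura and Eisenbrand [11] proved that the *radial cone*
$$\chi^{M^*}+\operatorname{cone}\{\chi^M-\chi^{M^*}:M\text{ a perfect matching}\}$$
is the projection of a system of size $O(n^3)$; see also [12]. Such a system gives the correct optimum whenever $M^*$ is optimal.

For $R\subseteq M^*$, say that a system *reoptimizes $M^*$ on $R$* if:

- its projection contains all perfect matchings;
- it gives the minimum weight of a perfect matching for every $c$ that agrees, outside $R$, with some weight function for which $M^*$ is optimal.

**Theorem 4.3** *If $|R|=1$, a system of size $O(n^3)$ reoptimizes $M^*$ on $R$. For infinitely many $n$, if $|R|=2$, every such system has size at least $n^{(\log n)/500}$.*

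*Proof:* For $R=\{e\}$, add $x_e\ge0$ to the system for the radial cone. Write a feasible point as
$$x=\chi^{M^*}+\sum_M\lambda_M(\chi^M-\chi^{M^*}),\qquad\lambda\ge0.$$
The matchings containing $e$ satisfy $c(M)\ge c(M^*)$. The coefficients of the other matchings sum to $1-x_e\le1$. So $cx$ is at least a convex combination of weights of perfect matchings.

For $|R|=2$, take $n=6q^{20}+10$. By symmetry we may assume $R=\{s_1t_1,s_2t_2\}$ and $M^*=M_0\cup R$. Let $c$ be the cost function of a row, and lower its value on both edges of $R$ to $-2B$. Every edge $uv$ now costs at least $p(u)+p(v)$, with equality on $M^*$. So $M^*$ is optimal for the modified costs.

A system that reoptimizes $M^*$ on $R$ must therefore be exact for $c$. Every perfect matching has an edge leaving the odd set $\sigma^{-1}(1)$, so $cx\ge1$ is valid for the projection. The slacks of these inequalities at the matchings $J\Delta M_0$ form the matrix $S$. Lemma 1.2 and Theorem 3.4 complete the proof. □

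We have not optimized the constant 500, and we do not prove a matching upper bound. We do not know whether four terminals admit a system of quasi-polynomial size.

## References

[1] F. Barahona, Reducing matching to polynomial size linear programming, SIAM Journal on Optimization 3 (1993) 688–695.

[2] M. Conforti and R. Rizzi, Shortest paths in conservative graphs, manuscript (1997); Discrete Mathematics 226 (2001) 143–153.

[3] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, SIAM Journal on Computing 45 (2016) 1835–1869.

[4] M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, Proceedings of FOCS (2017).

[5] P. K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, arXiv:1610.02704.

[6] S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang, Lifting with sunflowers, Proceedings of ITCS (2022).

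[7] A. A. Razborov, On the distributional complexity of disjointness, Theoretical Computer Science 106 (1992) 385–390.

[8] T. Rothvoss, The matching polytope has exponential extension complexity, Journal of the ACM 64 (2017), Article 41.

[9] A. Sebő, Undirected distances and the postman-structure of graphs, Journal of Combinatorial Theory B 49 (1990) 10–39.

[10] P. D. Seymour, Sums of circuits, in Graph Theory and Related Topics, Academic Press (1979) 341–355.

[11] P. Ventura and F. Eisenbrand, A compact linear program for testing optimality of perfect matchings, Operations Research Letters 31 (2003) 429–434.

[12] M. Walter and S. Weltge, Extended formulations for radial cones, arXiv:1805.10325.

[13] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991) 441–466.
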